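# Non-convex Learning via Biased Replica Exchange: The Optimal Cost of Mini-batch Swaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica exchange stochastic gradient Langevin dynamics (reSGLD) decides each swap from one noisy evaluation of the energy. Unbiased swaps are then almost never accepted, and accepting more of them is thought to buy speed at the price of accuracy. We show that the error can be made to vanish, and we determine the optimal cost of doing so. When the two chains inject the same amount of noise, every smooth monotone swapping rule has an explicit limiting distribution. For strongly biased rules, both chains sample the Gibbs distribution at their mean inverse temperature, while high barriers are cut down. Under Gaussian energy noise of variance $\sigma^2$, the optimal cost is $\exp(\Theta(\sigma^{2/3}))$, whereas unbiased swaps between well-separated temperatures require $\exp(\Omega(\sigma^2))$ attempts. With batches of $n$ bounded losses, an energy of scale $N$, and arbitrary state-dependent noise, the optimal cost is $\exp(\Theta(N/n+(N^2/n)^{1/3}))$. Under Student or stable noise of scale $\sigma$, it is $\exp(\Theta(\sigma))$. The lower bounds hold for the two-chain jump process with arbitrary temperatures, learning rates and single-batch swapping rules.

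## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD) (Welling and Teh, 2011) samples a posterior using a few data points per step. On a multimodal posterior, the underlying diffusion needs time exponential in the barrier height (Holley et al., 1989), and this height typically grows linearly with the sample size $N$. Replica exchange avoids the delay by letting a hot chain cross the barriers and swap with a cold chain. With exact energies, its acceleration has been quantified in many settings (Dupuis et al., 2012; Chen et al., 2019; Dong and Tong, 2022; Son, 2026; Rudzis, 2026).

Mini-batches make the swap difficult. Deng et al. (2020) applied the penalty of Ceperley and Dewing (1999) and found that it suppresses essentially all swaps. They divided the penalty by a large correction factor $F$ and described the outcome as a trade-off between acceleration and accuracy. Their error bound contains the noise of the swapping rate, which does not vanish with the learning rate.

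Other work refines the correction (Luo et al., 2020; Li et al., 2023), accepts a tempered target (Li and Wong, 2017), or reduces the variance with full passes over the data (Deng et al., 2021). Exact and high-accuracy methods use more data per decision as the noise grows (Zhang et al., 2020; Chen et al., 2026; Sanderski et al., 2026). To our knowledge, the original question has remained open. Can swaps decided from a single small batch give both vanishing error and exponential acceleration, and at what cost?

We answer this question by giving up detailed balance and placing the two temperatures on either side of the target. If the chains have similar energies, a noisy test cannot tell them apart. They swap back and forth, and both feel the target temperature. If one chain climbs far above the other, the test notices and keeps it hot. There are three main contributions:

1. We identify the distribution sampled by reSGLD with biased swaps and matched learning rates, and prove non-asymptotic convergence to it.

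2. We give rules that are asymptotically exact and exponentially faster than SGLD at a fixed batch size. One of them needs only bounded losses, with no normality assumption and no variance estimate. Another handles the stable noise left open by Deng et al. (2020).

3. We prove lower bounds that match up to a constant factor in the exponent. In particular, the rule of Deng et al. (2020) with $F=\sigma^{2/3}$ attains the optimal exponent under Gaussian noise, once the temperatures and learning rates are chosen as we prescribe.

Several ingredients have precedents. For exact swaps, Lu and Vanden-Eijnden (2013) showed that switching the drift instead of the noise gives a gradient diffusion in the fast-swapping limit. We use the fact that this survives the loss of detailed balance. The limiting potential lowers barriers in the manner of hyperdynamics (Voter, 1997). Our sensitivity bound is related to Hellman and Cover (1970) and Ball et al. (2003), and our treatment of gradient noise to Das et al. (2023).

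## 2 Preliminaries

The target is $\mu\propto e^{-U}$ on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$.

**Assumption 1 (Smoothness).** $U$ is $C^2$, and $\|\nabla U\|,\|\nabla^2U\|\le M$ for some $M\ge1$. The stochastic gradient $\nabla\widetilde U$ is unbiased, has norm at most $M$, and uses fresh randomness at every call.

A *scheme* consists of learning rates $\eta_1,\eta_2\ge0$, noise levels $v_1,v_2\in(0,1]$, and a measurable rule $\varphi$ with values in $[0,1]$. Chain $i$ has inverse temperature $\beta_i=\eta_i/v_i$. For $r\in\{1,\frac12,\frac13,\dots\}$, one step is

$$x^{(i)}\leftarrow x^{(i)}-r\eta_i\nabla\widetilde U(x^{(i)})+\sqrt{2rv_i}\,\xi^{(i)},\qquad i=1,2,\tag{1}$$

with independent standard Gaussian $\xi^{(i)}$. With probability $r$, the step is followed by a test. The test draws fresh independent observations $O^{(1)},O^{(2)}$ of the two energies and swaps the positions with probability $\varphi(O^{(1)},O^{(2)})$.

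One unit of time is $1/r$ steps, so time $K$ uses $K$ tests on average. The case $r=1$ is the usual implementation. As $r\to0$, the scheme converges to the Markov jump process with generator

$$\sum_{i=1}^2\big(v_i\Delta_i g-\eta_i\nabla U(x^{(i)})\cdot\nabla_i g\big)+A\,\big(g(x^{(2)},x^{(1)})-g(x^{(1)},x^{(2)})\big),\tag{2}$$

where $A=\mathbb E\varphi$ is the swapping probability at the current positions. We refer to this process as $r=0$.

We consider three noise models and attach an exponent $\Gamma$ to each.

| Model | Observation at $x$ | $\Gamma$ |
|---|---|---|
| (G) Gaussian | $\mathcal N(U(x),\sigma^2)$ | $\sigma^{2/3}$ |
| (B) Bounded losses | $n$ i.i.d. losses in $[0,1]$ with mean $U(x)/N$ | $N/n+(N^2/n)^{1/3}$ |
| (H) Heavy tails | $U(x)+\sigma\omega$ | $\sigma$ |

In (B), $1\le n\le N$ and $0\le U\le N$. The law of the losses is unknown and may depend on $x$ arbitrarily. This includes sampling with replacement from $N$ data points.

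In (H), $\mathbb E|\omega|<\infty$, and $\omega$ has a fixed positive $C^1$ density whose logarithm has bounded derivative. Examples are Student laws with more than one degree of freedom and symmetric $\alpha$-stable laws with $1<\alpha<2$. Constants may depend on this density.

## 3 Replica Exchange with Biased Swaps

### 3.1 Unbiased swaps

A single observation limits how sharply any rule can respond to the energies.

**Lemma 1 (Sensitivity).** *Take any rule under (G), under (H), or under (B) with Bernoulli losses and energies in $[N/4,3N/4]$. Regard $A$ as a function of the two energies. Wherever $A>0$,*

$$\|\nabla\log A\|\le\begin{cases}\sqrt{2\log(1/A)}/\sigma&\text{in (G)},\\[2pt] 6\min\{n,\sqrt{n\log(1/A)}\}/N&\text{in (B)},\\[2pt] C/\sigma&\text{in (H)}.\end{cases}$$

*Consequently, for every $\lambda\ge1$ there are $c_\lambda,C_\lambda>0$ with the following property. If $\Gamma\ge1$ and $A\ge e^{-\lambda\Gamma}$ at some point, then within distance $c_\lambda\Gamma$ of that point, $\log A$ is $C_\lambda/\Gamma$-Lipschitz and differs from its value there by at most $\log2$.*

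Put $\delta=\beta_1-\beta_2>0$. Detailed balance requires $A(u_1,u_2)=e^{\delta(u_1-u_2)}A(u_2,u_1)$. For a nonzero rule, this forces $\|\nabla\log A\|\ge\delta/\sqrt2$ on the diagonal. Lemma 1 then has the following consequences.

- In (G), $A(u,u)\le e^{-\delta^2\sigma^2/4}$.
- In (B), $\delta\le9n/N$. The hot chain lowers any barrier by at most $9n$, however large $N$ is.
- In (H), $\delta=O(1/\sigma)$.

### 3.2 Biased swaps with matched learning rates

Fix $h,\eta\in(0,1]$ and choose

$$v_1=v_2=\eta,\qquad \eta_1=(1+h)\eta,\qquad\eta_2=(1-h)\eta.\tag{3}$$

The inverse temperatures are $1\pm h$, so neither chain runs at the target temperature.

**Assumption 2 (Monotone swaps).** The swapping probability is a function $A(w)$ of $w=U(x^{(1)})-U(x^{(2)})$, defined on a symmetric interval that contains all energy differences. It is nondecreasing and $C^2$, with $|A'|,|A''|\le1$ and $a:=\min\{A(0),1-A(0)\}>0$.

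Define

$$\psi(w)=\frac{A(w)-A(-w)}{A(w)+A(-w)},\qquad \Psi(w)=\int_0^w\psi,\qquad\Lambda=h\int_0^{\max U-\min U}(1-\psi).$$

The function $\psi$ is odd and nondecreasing, with $|\psi|\le1$.

View a swap as an exchange of temperatures between two particles at $x$ and $x'$. If the positions are frozen, the first particle is cold for a fraction $(1-\psi(w))/2$ of the time, where $w=U(x)-U(x')$. The averaged drift is therefore $-\nabla W$, with

$$W(x,x')=U(x)+U(x')-h\Psi\big(U(x)-U(x')\big).\tag{4}$$

Thus the averaged drift is a gradient, whatever the bias of the rule. Let $\pi\propto e^{-W}$. We will show that the ordered pair of chains approaches

$$\nu(dx^{(1)},dx^{(2)})=(1-\psi(w))\,\pi(dx^{(1)},dx^{(2)}).\tag{5}$$

For example, under (G), apply the Ceperley–Dewing penalty as if the inverse temperatures differed by $2h/F$. Then $\psi(w)=\tanh(hw/F)$ and

$$\nu\propto e^{-U(x^{(1)})-U(x^{(2)})}\,e^{-hw/F}\cosh^{F-1}(hw/F).$$

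At $F=1$ this is the usual product of two Gibbs distributions. As $F$ grows, it approaches $\mu\otimes\mu$.

Two costs compete in this example. A particle needs energy $\Lambda\le F\log2$ to separate from its partner. A swap at equal energies has probability roughly $e^{-h^2\sigma^2/F^2}$. Balancing the two exponents suggests $F\asymp\sigma^{2/3}$.

### 3.3 Swapping rules

**Algorithm 1.** Run (1) with the parameters (3) and $h=1$, so that the hot chain is a random walk. Use the rule for the given noise model.

- **(G)** Set $F=\sigma^{2/3}$. Swap with probability $1\wedge\exp\{2(O^{(1)}-O^{(2)}-2\sigma^2/F)\}$.
- **(B)** For each $i\le n$, cast a vote for swapping with probability $(1+O^{(1)}_i-O^{(2)}_i)/2$. Swap if there are at least $\min\{n,\lceil n/2+(nN)^{1/3}\rceil\}$ votes.
- **(H)** Swap if $O^{(1)}>O^{(2)}$.

The first rule is that of Deng et al. (2020), with known variance. In the second, the votes are i.i.d. Bernoulli variables with mean $\frac12+\frac{w}{2N}$. Random rounding therefore removes every feature of the noise law except its mean.

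## 4 Convergence Analysis

All proofs are in the supplementary material. We write $P$ for a polynomial in $M$ and $d$ with universal coefficients, which may change from line to line. Lemmas 2–4 and Theorem 1 use Assumptions 1 and 2 and the parameters (3).

Let $Z_k$ be the pair of particles after $k$ steps. Set $I_k=1$ if the first particle is cold and $I_k=-1$ otherwise. Let $w_k$ be the energy of the first particle minus that of the second. Lift the particles to $\mathbb R^{2d}$ and put

$$e_k=\mathbb E[I_k\mid Z_0,\dots,Z_k]+\psi(w_k).$$

Let $d\bar Z_t=-\nabla W(\bar Z_t)dt+\sqrt2\,dB_t$, with $\bar Z_0=Z_0$.

**Lemma 2 (Averaging and discretization error).** *If $r>0$ and $T=kr\eta\ge1$, then*

$$\mathrm{TV}\big(\mathrm{Law}(Z_k),\mathrm{Law}(\bar Z_T)\big)+\mathbb E|e_k|\le P\sqrt{T\eta/a^3}.$$

Next we bound the relaxation time of $\bar Z$ on the torus. Let $\mu_\pm\propto e^{-(1\pm h)U}$, let $C_-$ be the Poincaré constant of the hot distribution $\mu_-$, and let $R=\sup d\mu_+/d\mu_-$.

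**Lemma 3 (Accelerated decay).** *The Poincaré constant of $\pi$ is at most $14RC_-e^\Lambda$. From every starting point and for $T\ge1$,*

$$\mathrm{TV}(\mathrm{Law}(\bar Z_T),\pi)\le\exp\Big(P-\frac{T-1}{14RC_-e^\Lambda}\Big).$$

The barriers enter only through the hot chain and through $\Lambda$. The next lemma shows that a less sensitive rule has a smaller error.

**Lemma 4 (Vanishing bias).** *If $t\ge1$ and $t\psi(t)\le\frac12$, then*

$$\mathrm{TV}(\nu,\mu\otimes\mu)\le3t\psi(t)+3Re^{-ht/2}.$$

**Theorem 1 (Convergence with biased swaps).** *Let $\varepsilon\in(0,\frac12)$ and $C_*\ge\max\{1,RC_-e^\Lambda\}$. There are $\eta$ and a time*

$$K\le P\,C_*^2/(a\varepsilon)^3,$$

*depending only on $M,d,C_*,a,\varepsilon$, with the following property. For every starting pair and every $r$, including $r=1$ and $r=0$, the law of $(x^{(1)},x^{(2)})$ at time $K$ is within $\varepsilon$ of $\nu$ in total variation.*

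For the converse, Lemma 1 shows that on an energy window of order $\Gamma$, a rule either almost never swaps or swaps at a nearly constant rate. The next lemma shows that a nearly constant rate cannot remove the barrier.

**Lemma 5 (Nearly blind swaps).** *There is a universal $c>0$ such that the following holds for all large $H$. Consider (2) on the circle with arbitrary $\eta_i\ge0$ and $v_i\in(0,1]$. Suppose $A$ is a continuous function of the two energies and*

$$a_0/2\le A\le a_0\ \text{ on }[-H,H]^2,\qquad e^{-H/20}\le a_0\le1.$$

*Suppose that, from every start and for every $C^2$ function $U:\mathbb T\to[-H,H]$ with $|U'|,|U''|\le H^{11}$, the law of $x^{(1)}$ at time $K$ is within $1/10$ of $\mu$ in total variation. Then $K\ge e^{cH}$.*

Together these results determine the optimal cost.

**Theorem 2 (Optimal cost of mini-batch swaps).** *Fix $p\ge11$ and one of the models (G), (B), (H). There are $c,C>0$ such that the following holds for all large $\Gamma$, with $M=\Gamma^p$ and $1\le d\le\Gamma^{1/3}$.*

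*(a) There are $\eta$ and $K\le e^{C\Gamma}$ for which Algorithm 1 satisfies*

$$\mathrm{TV}\big(\mathrm{Law}(x^{(1)}_K,x^{(2)}_K),\,\mu\otimes\mu\big)\le\frac{Cd^2\log^2\Gamma}{\Gamma}.$$

*This holds for every $r$, every admissible energy and noise law, and every starting pair.*

*(b) Take the process (2) with any learning rates, noise levels and rule. If $\mathrm{TV}(\mathrm{Law}(x^{(1)}_K),\mu)\le1/20$ for every admissible energy and noise law and every starting pair, then $K\ge e^{c\Gamma}$.*

As an example, fix $d$ and $n$ in (B), and let $U=Nu$ for a fixed smooth $u$ with critical barrier height $b$. The Langevin diffusion has relaxation time $e^{(b+o(1))N}$. The proof of (a) shows that Algorithm 1 reaches error $O(\log^2N/N)$ within

$$N^{O(1)}e^{2N/n}$$

iterations. Every fixed batch size $n>2/b$ thus gives exponential acceleration with vanishing error.

## 5 Conclusion and Future Work

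Biased swaps need not produce biased samples. With matched learning rates, the noise in the test makes both chains sample at their mean inverse temperature, and high barriers are replaced by one of order $\Gamma$. No single-batch rule for the two-chain process improves this order.

The lower bound does not apply to methods that pool many batches for one decision or use control variates, whose overhead can be polynomial. It shows that some departure from the single-batch, two-chain design is necessary for polynomial cost.

Some limitations remain. Part (b) is proved for the jump process and not for $r=1$. Its hard instances have polynomially large derivatives, and in (B) they use Bernoulli losses rather than a fixed data set. The step size in our proof of (a) is exponentially small in $\Gamma$, and the constants in the two exponents do not match. It would be interesting to find the sharp constant and the dependence on the number of chains.

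---

# Supplementary Material

Section A proves the upper bounds, and Section B proves the lower bound.

## A Convergence Analysis

### A.1 Sensitivity of a noisy test

**Proof of Lemma 1.** Fix a unit direction in the plane of the two energies, and let $\varsigma$ be the score of the observations in that direction. The directional derivative of $\log A$ is $\mathbb E[\varphi\varsigma]/A$.

Suppose $\mathbb Ee^{t\varsigma}\le e^{t^2s^2/2}$ for all $t$. Jensen's inequality gives

$$\exp\big(t\,\mathbb E[\varphi\varsigma]/A\big)\le\mathbb E[\varphi e^{t\varsigma}]/A\le e^{t^2s^2/2}/A.$$

Optimizing over $t>0$ bounds the derivative by $s\sqrt{2\log(1/A)}$.

In (G), $s=1/\sigma$. In (B), the score for one energy is $\sum_i(O_i-q)/(Nq(1-q))$, where $q\in[\frac14,\frac34]$ is the mean loss. Hence $|\varsigma|\le4\sqrt2\,n/N$, and Hoeffding's lemma allows $s=3\sqrt n/N$. In (H), $|\varsigma|\le C/\sigma$. This proves the three bounds.

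On the set $\{A\ge e^{-2\lambda\Gamma}\}$, each bound is at most $C_\lambda/\Gamma$. In (B), this uses the fact that either $\Gamma\le2N/n$ or $\Gamma^3\le8N^2/n$. Take $c_\lambda=(\log2)/C_\lambda$. Along a segment of length at most $c_\lambda\Gamma$ from the given point, $\log A$ changes by at most $\log2<\lambda\Gamma$ before the segment leaves this set. So the segment never leaves it. ∎

### A.2 Analysis of the averaging and discretization error

**Proof of Lemma 2.** Put $\zeta=r\eta$ and $\mathcal G_k=\sigma(Z_0,\dots,Z_k)$. We may assume $8M^2\zeta\le1$, since otherwise the claim is trivial. With $Z_k=(X_k,X_k')$, the update is

$$Z_{k+1}=Z_k+\zeta b_k+\sqrt{2\zeta}\,\xi_k,\qquad b_k=-\big((1+hI_k)\nabla\widetilde U(X_k),\ (1-hI_k)\nabla\widetilde U(X_k')\big).$$

Both $b_k$ and $\nabla W$ have norm at most $2M$. By (4),

$$\big\|\mathbb E[b_k\mid\mathcal G_k]+\nabla W(Z_k)\big\|^2\le2M^2e_k^2.\tag{6}$$

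*Estimate of the label.* Let $S(w)=A(w)+A(-w)$. Monotonicity gives $a\le S\le2-a$, and hence $|1-rS|\le1-ra$. After the move, the label flips with probability $rA(I_kw_{k+1})$. Therefore

$$\mathbb E[I_{k+1}\mid I_k,\mathcal G_{k+1}]=(1-rS(w_{k+1}))I_k-rS(w_{k+1})\psi(w_{k+1}).$$

It follows that $e_{k+1}=(1-rS(w_{k+1}))(e_k+\rho_k+\rho_k')$, where

$$\rho_k=\mathbb E[I_k\mid\mathcal G_{k+1}]-\mathbb E[I_k\mid\mathcal G_k],\qquad\rho_k'=\psi(w_{k+1})-\psi(w_k).$$

The variable $\rho_k$ has mean zero given $\mathcal G_k$. The conditional mutual information between $I_k$ and $Z_{k+1}$ is at most

$$\mathbb E\,\mathrm{KL}\big(\mathcal N(\zeta b_k,2\zeta\mathbf I)\,\|\,\mathcal N(0,2\zeta\mathbf I)\big)\le M^2\zeta.$$

Pinsker's inequality thus gives $\mathbb E\rho_k^2\le2M^2\zeta$.

Assumption 2 gives $|\psi'|\le2/a$ and $|\psi''|\le C/a^2$. By Taylor's formula, both $|\mathbb E[\rho_k'\mid\mathcal G_k]|$ and $\mathbb E(\rho_k')^2$ are at most $P\zeta/a^2$. Since $|e_k|\le2$, we obtain

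$$\mathbb Ee_{k+1}^2\le(1-ra)\,\mathbb Ee_k^2+P\zeta/a^2,$$

and so

$$\mathbb Ee_k^2\le4(1-ra)^k+P\eta/a^3.\tag{7}$$

*Estimate of the positions.* Given $\mathcal G_k$, the next increment is a mixture of Gaussians. We compare it with the Euler increment $\mathcal N(-\zeta\nabla W(Z_k),2\zeta\mathbf I)$. Let $D,D'$ be conditionally independent copies of $b_k+\nabla W(Z_k)$. Gaussian integration shows that the $\chi^2$-divergence equals

$$\mathbb E\big[e^{\zeta\langle D,D'\rangle/2}\mid\mathcal G_k\big]-1\le M^2\zeta e_k^2+P\zeta^2.$$

Here we used (6) and $e^x\le1+x+x^2$ for $|x|\le1$.

By the chain rule and (7), the relative entropy of $(Z_0,\dots,Z_k)$ with respect to the Euler chain is at most

$$M^2\big(4\eta/a+PT\eta/a^3\big)+PT\zeta\le PT\eta/a^3.$$

The field $\nabla W$ is $P/a$-Lipschitz. By Girsanov's theorem, the relative entropy of $\bar Z$ with respect to the interpolated Euler chain is

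$$\frac14\int_0^T\mathbb E\big\|\nabla W(\bar Z_t)-\nabla W(\bar Z_{\zeta\lfloor t/\zeta\rfloor})\big\|^2dt\le PT\zeta/a^2.$$

Two applications of Pinsker's inequality give the total variation bound. Finally, $(1-ra)^k\le e^{-aT/\eta}\le\eta/a$, so (7) gives the bound on $\mathbb E|e_k|$. ∎

### A.3 Exponential decay in continuous time

**Proof of Lemma 3.** Let $m=\frac12(\mu_+\otimes\mu_-+\mu_-\otimes\mu_+)$. For a smooth $g$, put

$$g_1(x)=\int g(x,y)\mu_-(dy),\qquad g_2(y)=\int g(x,y)\mu_-(dx),$$

$$D_1=\int(g-g_1)^2\,d(\mu_+\otimes\mu_-),\qquad D_2=\int(g-g_2)^2\,d(\mu_-\otimes\mu_+).$$

The Poincaré inequality for $\mu_-$ gives $D_1+D_2\le2C_-\int\|\nabla g\|^2dm$.

Since $\mu_+\le R\mu_-$, the integral of $(g-g_i)^2$ under $\mu_+\otimes\mu_+$ is at most $RD_i$. Tensorization of variance then gives $\mathrm{Var}_{\mu_+\otimes\mu_+}(g)\le R(D_1+D_2)$. With $\bar g=(\mu_+\otimes\mu_+)(g)$, we get

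$$\int(g-\bar g)^2d(\mu_+\otimes\mu_-)=D_1+\int(g_1-\bar g)^2d\mu_+\le D_1+2RD_1+2R(D_1+D_2).$$

Averaging with the symmetric inequality and using $R\ge1$ yields

$$\mathrm{Var}_m(g)\le7RC_-\int\|\nabla g\|^2dm.$$

The density $d\pi/dm$ is proportional to

$$\frac{e^{h\Psi(w)}}{2\cosh(hw)}=\frac{\exp\big(-h\int_0^{|w|}(1-\psi)\big)}{1+e^{-2h|w|}}\in\Big[\tfrac12e^{-\Lambda},\,1\Big].$$

Comparing variances and Dirichlet forms shows that $\pi$ has Poincaré constant at most $14RC_-e^\Lambda$.

On the time interval $[0,1]$, the Girsanov density of $\bar Z$ with respect to the driftless process has second moment at most $e^{2M^2}$. At time one, the driftless process has density at most $2^{2d}$ on the torus. The density of $\pi$ is at least $e^{-P}$. Hence $\chi^2(\mathrm{Law}(\bar Z_1)\|\pi)\le e^P$, and the Poincaré inequality gives the stated decay. ∎

### A.4 Analysis of the bias

**Proof of Lemma 4.** Normalize $\min U=0$ and let $z(\beta)=\int e^{-\beta U}$. This function is nonincreasing, and $R=z(1-h)/z(1+h)$. With expectations under $\mu\otimes\mu$,

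$$\mathbb Ee^{\pm hw}=\frac{z(1-h)z(1+h)}{z(1)^2}\le R.$$

If $|w|\le t$, then $0\le\Psi(w)\le t\psi(t)$. If $|w|>t$, then $\Psi(w)\le t\psi(t)+|w|-t\le|w|-t/2$. So the normalizing constant $Q=\mathbb Ee^{h\Psi(w)}$ satisfies

$$0\le Q-1\le2t\psi(t)+2Re^{-ht/2}.$$

The density of $\nu$ with respect to $\mu\otimes\mu$ is $(1-\psi)e^{h\Psi}/Q$, which is at least $1-\max\{\psi,0\}-(Q-1)$. Also $\mathbb E\max\{\psi(w),0\}\le\psi(t)+Re^{-ht}$. Adding the two errors proves the claim. ∎

### A.5 Summary: convergence of Algorithm 1

**Proof of Theorem 1.** First let $r>0$. Given $\mathcal G_k$, the ordered pair of chains equals $Z_k$ with probability $(1-\psi(w_k)+e_k)/2$, and otherwise equals its transpose. Dropping $e_k$ changes the law by at most $\mathbb E|e_k|/2$. What remains is a fixed Markov kernel applied to $Z_k$. This kernel maps $\pi$ to $\nu$, because $\pi$ is symmetric and $\psi$ is odd.

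Take

$$T=1+14C_*\big(P+\log(2/\varepsilon)\big),\qquad K=\Big\lceil\frac{4P^2T^2}{\varepsilon^2a^3}\Big\rceil,\qquad\eta=T/K,$$

with $P\ge1$ large enough for Lemmas 2 and 3. Each lemma then contributes at most $\varepsilon/2$, uniformly in $r$.

As $r\to0$, the generators converge uniformly on smooth functions to (2). The state space is compact and the limiting martingale problem is well posed, so the laws at time $K$ converge weakly. Total variation is lower semicontinuous under weak convergence, which proves the case $r=0$. ∎

**Proof of Theorem 2(a).** We first check Assumption 2 for each rule, together with

$$a\ge e^{-18\Gamma},\qquad\Lambda\le C\Gamma.\tag{8}$$

If $A$ is log-concave and $\kappa=(\log A)'(0)>0$, then $1-\psi(w)\le2A(-w)/A(0)\le2e^{-\kappa w}$ for $w\ge0$. In that case $\Lambda\le2/\kappa$.

*Model (G).* Here $F=\Gamma$ and $A(w)=\mathbb P(G+E/2>2F^2-w)$, where $G\sim\mathcal N(0,2F^3)$ and $E\sim\mathrm{Exp}(1)$ are independent. The density of $G+E/2$ is log-concave, so $A$ is log-concave. Gaussian smoothing gives $|A'|,|A''|\le1$ for large $F$. Also, for large $F$,

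$$e^{-2F}\le\mathbb P(G>2F^2)\le A(0)\le e^{-F/4}+e^{-2F^2},\qquad A(2F^2)\ge\tfrac12.$$

By concavity, $\kappa\ge(F/4-\log4)/(2F^2)\ge1/(10F)$. This proves (8).

*Model (B).* Let $j$ be the vote threshold, and put $y=j-n/2$. Then

$$A(w)=\mathbb P\Big(\mathrm{Bin}\big(n,\tfrac12+\tfrac{w}{2N}\big)\ge j\Big).$$

This is a rescaled $\mathrm{Beta}(j,n-j+1)$ distribution function, so it is log-concave. We have $|A'|\le n/N$, $|A''|\le(n/N)^2$ and $A(0)\le\frac12$.

For $V\sim\mathrm{Bin}(n,\frac12)$, differentiation gives

$$\kappa=\frac2N\,\mathbb E[V-n/2\mid V\ge j]\ge\frac{2y}N.$$

Since $y\ge\min\{n/2,(nN)^{1/3}\}$, we get $\Lambda\le N/y\le2\Gamma$. Since $y\le2(nN)^{1/3}$, the standard entropy bound for binomial coefficients gives

$$a\ge\mathbb P(V=j)\ge\frac{e^{-4y^2/n}}{n+1}\ge e^{-18\Gamma}.$$

For fixed $n$ and large $N$, we have $j=n$ and $a=2^{-n}$. In this case $A(-w)/A(w)\le e^{-2nw/N}$ for $w\ge0$, so $\Lambda\le N/n$. This gives the constant in the example after Theorem 2.

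*Model (H).* Here $A(w)=\mathbb P(\sigma(\omega'-\omega)<w)$, with $\omega'$ an independent copy of $\omega$. Thus $a=\frac12$ and $\Lambda\le\sigma\,\mathbb E|\omega-\omega'|$. The density of $\omega$ and its derivative are bounded, so $|A'|,|A''|\le1$ for large $\sigma$.

*Conclusion.* With $h=1$, the distribution $\mu_-$ is uniform and $C_-\le1$. On a cube of side $1/(M\sqrt d)$ around a minimizer, $U-\min U\le1$. Hence

$$R\le\bar R:=e^2(M\sqrt d)^d,\qquad\log\bar R=O(d\log\Gamma).$$

Theorem 1 with $\varepsilon=1/\Gamma$, together with (8), gives $K\le e^{C\Gamma}$. The choices of $\eta$ and $K$ do not depend on $U$.

Lemma 1 with $\lambda=18$ gives, for $0\le t\le c\Gamma$,

$$\psi(t)\le\tfrac12\log\frac{A(t)}{A(-t)}\le\frac{Ct}\Gamma.$$

In (B), we may apply that lemma with Bernoulli losses near energy $N/2$, because $A$ depends only on the energy difference. Lemma 4 with $t=2\log(\bar R\Gamma)$ now bounds the bias by $Cd^2\log^2\Gamma/\Gamma$. ∎

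## B Lower Bound

### B.1 Background

We work under the hypotheses of Lemma 5 and use only even potentials. Choose a stationary law that is invariant under reflection of both positions. One exists by compactness and symmetrization. Accuracy from every start implies that its first marginal is within $1/10$ of $\mu$.

Let $p_1,p_2$ be its marginals, and let $\alpha_i(x)=\mathbb E[A\mid x^{(i)}=x]\in[a_0/2,a_0]$. Stationarity gives

$$\int(v_1g''-\eta_1U'g')\,p_1=\int g\,(\alpha_1p_1-\alpha_2p_2)=-\int(v_2g''-\eta_2U'g')\,p_2\tag{9}$$

for every smooth $g$.

Each distribution $v_ip_i'+\eta_iU'p_i$ therefore has a finite measure as its derivative, so it is a bounded function. It follows that the $p_i$ have Lipschitz densities, and a second use of (9) shows that they are $C^1$. These two functions are odd, and their sum is constant by (9), so the sum is zero.

Put $J=v_1p_1'+\eta_1U'p_1$ and $y_i=p_ie^{\beta_iU}$. Then

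$$J'=\alpha_1p_1-\alpha_2p_2,\qquad v_1y_1'=Je^{\beta_1U},\qquad v_2y_2'=-Je^{\beta_2U}.\tag{10}$$

Since $J(0)=0$, we have $|J|\le a_0$.

### B.2 Proof of Lemma 5

We first show that an accurate scheme has no hot chain that travels far between swaps. We then show that a scheme with fast swaps must be cold on average. These two facts force a particle to stay in a well.

**Step 1: no chain $j$ has both $\beta_j\le1/16$ and $v_j\ge a_0/H^3$.**

Suppose chain $j$ has both properties. Set $\ell=H^{-5}$, $s=H^{-4}$ and $\Delta=3+\log(1/\ell)$. For $D\in\{0,H/2\}$, define an even potential by

$$U=\begin{cases}-\Delta&\text{on }[0,\ell],\\ 0&\text{on }[2\ell,s],\\ D&\text{on }[2s,3s],\\ 0&\text{on }[4s,\tfrac12],\end{cases}$$

with smooth monotone transitions. This is a narrow pit surrounded by a wall of height $D$. The transitions can be chosen so that $|U'|,|U''|\le H^{11}$ for large $H$.

The pit $[-2\ell,2\ell]$ has $\mu$-mass at least $2e^3/(2e^3+1)>0.97$. Its $p_1$-mass must therefore exceed $0.87$. We will show that this mass is $o(1)$ for one of the two values of $D$.

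First take $D=0$, so that $U\le0$. By (10), $|y_j'|\le H^3$. Also $y_j\le2$ somewhere on $[\frac14,\frac12]$. Hence $y_j\le H^3$ everywhere, and $p_j\le H^3e^{\Delta/16}$.

*Case $j=1$.* The pit has $p_1$-mass at most $4\ell H^3e^{\Delta/16}=o(1)$, a contradiction.

*Case $j=2$ and $\beta_1\le1/4$.* We claim that $y_1\le2\max p_2$. Otherwise, near a maximum point of $y_1$ we have $p_1\ge y_1>2p_2$, so $J'>0$ almost everywhere there. Since $J$ vanishes at that point, $y_1$ increases to its right, which is impossible.

Therefore $p_1\le2H^3e^{5\Delta/16}$. The pit has mass $O(H^{-7/16})$, again a contradiction.

*Case $j=2$ and $\beta_1>1/4$.* Now take $D=H/2$. Put

$$Y=\max_{[0,4s]}y_2,\qquad J_0=\max\{J(2s),0\},\qquad q=v_1p_1+v_2p_2.$$

On $[4s,\frac12]$ we have $U=0$, so the earlier argument gives $y_2(4s)\le H^3$.

The function $q$ satisfies $q'=-U'(\beta_1v_1p_1+\beta_2v_2p_2)$. It is constant on $[4s,\frac12]$, with value at most $2(v_1+v_2)$. On $[2s,\frac12]$, we have $U'\le0$ and $\beta_1>\beta_2$, so $qe^{\beta_2U}$ is nondecreasing. Hence

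$$q\le2(v_1+v_2)e^{-\beta_2U}\quad\text{on }[2s,\tfrac12].\tag{11}$$

We next bound the flux at the top of the wall. For $x\in[2s,4s]$, monotonicity of $U$ and (10) give

$$J(x)\ge J(2s)-2a_0sYe^{-\beta_2U(x)}.$$

Multiply by $e^{\beta_1U}$ and integrate over $[2s,4s]$. By (10) and (11), the integral of $Je^{\beta_1U}$ is at most $v_1p_1(4s)\le4$. Since $U=D$ on $[2s,3s]$,

$$J_0\,s\,e^{\beta_1D}\le4+4a_0s^2Ye^{(\beta_1-\beta_2)D}.$$

We have $(\beta_1-\beta_2)D\ge3H/32$ and $a_0\ge e^{-H/20}$. For large $H$, it follows that

$$J_0e^{\beta_2D}\le a_0s(1+4Y).\tag{12}$$

We now bound $Y$. On $[0,2s]$, the potential is nondecreasing and $J(x)\le J_0+a_0\int_x^{2s}p_2$. Thus

$$Je^{\beta_2U}\le a_0s(1+6Y)\quad\text{on }[0,2s].$$

On $[2s,4s]$ there are two possibilities.

- If $v_1\le v_2$, then (11) directly gives $y_2\le4$.
- If $v_1>v_2$, then (11) gives $p_1\le4e^{-\beta_2U}$. Since $J(x)\le J_0+a_0\int_{2s}^xp_1$, we get $Je^{\beta_2U}\le a_0s(9+4Y)$.

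Integrate the last equation of (10) leftward, starting from $2s$ in the first possibility and from $4s$ in the second. In both,

$$Y\le H^3+4s^2\frac{a_0}{v_2}(9+6Y)\le H^3+4H^{-5}(9+6Y).$$

So $Y\le2H^3$. Finally, the first equation of (10) and (12) give

$$\frac12\int_0^{2s}p_1\le\frac{J_0}{a_0}+\int_0^{2s}p_2\le s(1+4Y)+Y\big(2\ell e^{\Delta/16}+2s\big)=O(1/H).$$

The pit again has vanishing $p_1$-mass. This completes Step 1.

**Step 2: there is a universal $c_0>0$ such that $\eta_1,v_1\le4a_0/H^3$ implies $\eta_1+\eta_2\ge c_0(v_1+v_2)$.**

Let $g=1-\cos2\pi x$ and $U=Lg$, where the constant $L$ is chosen so that $\mu(g)\le0.1$. Accuracy gives $p_1(g)\le0.3$. The left side of (9) is $O(a_0/H^3)$, so

$$\tfrac12a_0\,p_2(g)\le0.3a_0+O(a_0/H^3).$$

Thus $p_2(g)\le0.7$ for large $H$, and $p_i(\cos2\pi x)\ge0.3$ for both $i$. Equating the outer terms of (9) gives

$$0.3(v_1+v_2)\le\sum_iv_i\,p_i(\cos2\pi x)=L\sum_i\eta_i\,p_i(\sin^22\pi x)\le L(\eta_1+\eta_2).$$

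Take $c_0=0.3/L$.

**Step 3: escape from a well takes time $e^{cH}$.**

Let $\theta=\min\{1/32,c_0/4\}$ and $\gamma_i=H^2\theta(\theta v_i-\eta_i)$. Write $\{j,l\}=\{1,2\}$ with $\gamma_j\ge\gamma_l$. We claim that there are $k_1,k_2\in[\frac12,1]$ such that

$$k_i\gamma_i+\alpha(k_{3-i}-k_i)\le0\qquad\text{for }i=1,2\text{ and all }\alpha\in[a_0/2,a_0].\tag{13}$$

If $\gamma_j\le0$, take $k_1=k_2=1$. Otherwise $\beta_j<\theta$. Step 1 then gives $v_j<a_0/H^3$, and so $\gamma_j\le a_0/4$.

In this case we must have $\gamma_l\le-4\gamma_j$. Suppose not. Then

$$\eta_l+4\eta_j<\theta(v_l+4v_j).\tag{14}$$

If $\beta_l\le1/16$, Step 1 gives $\eta_l\le v_l<a_0/H^3$. If $\beta_l>1/16$, then $\theta v_l<\eta_l/2$, so (14) gives $\eta_l<8\theta v_j$ and $v_l<16\eta_l<4v_j$. Either way, all four parameters are at most $4a_0/H^3$. But (14) also gives $\eta_1+\eta_2<4\theta(v_1+v_2)\le c_0(v_1+v_2)$, which contradicts Step 2.

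Hence $\gamma_l\le-4\gamma_j$, and (13) holds with $k_j=1$ and $k_l=1-2\gamma_j/a_0$.

Now choose an even $C^2$ potential of period $\frac12$ such that

- $0\le U\le H$, $|U'|\le H$ and $|U''|\le CH^2$ everywhere;
- $U(0)=0$ and $U\le1$ on $[0,1/H]$;
- $U'=H$ on $[1/H,1/8]$.

By periodicity, $\mu([-\frac18,\frac18])\le\frac12$. Start both chains at $0$ and view swaps as exchanges of parameters between two particles. Accuracy implies that some particle reaches $\pm\frac18$ by time $K$ with probability at least $0.4$. So one fixed particle does so with probability at least $0.2$.

Let $X$ be the position of this particle, let $i$ be its current chain, and put $V=k_ie^{\theta U(X)}$. On $1/H\le|X|\le1/8$, the generator applied to $V$ equals

$$e^{\theta U(X)}\big(k_i\gamma_i+A(k_{3-i}-k_i)\big),$$

which is nonpositive by (13). On $|X|\le1/H$, it is at most $CH^2$, because $v_i\le1$, $A\le1$ and the gradient drift contributes a nonpositive term. Dynkin's formula, stopped at the earlier of $K$ and the exit time, gives

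$$0.1\,e^{\theta(H/8-1)}\le1+CH^2K.$$

Thus $K\ge e^{\theta H/9}$ for large $H$. ∎

### B.3 Summary: proof of Theorem 2(b)

We use potentials that depend only on the first coordinate, which reduces the problem to the circle. In (B), take Bernoulli losses and measure energies relative to $N/2$. Let $H=c'\Gamma$, with $c'$ so small that $H\le\Gamma/8$ and the square $[-H,H]^2$ has diameter at most $c_1\Gamma$. Here $c_1$ is the constant of Lemma 1 for $\lambda=1$.

Then $H^{11}\le M$, and in (B) also $H\le N/4$. So every potential in Lemma 5 is admissible. Let $a_0$ be the maximum of $A$ on the square.

If $a_0\ge e^{-H/20}$, then $a_0\ge e^{-\Gamma}$, and Lemma 1 gives $A\ge a_0/2$ throughout the square. Lemma 5 yields $K\ge e^{cH}$.

If $a_0<e^{-H/20}$, we may assume $K\le e^{H/40}$, since otherwise we are done. The probability of any swap by time $K$ is then at most $e^{-H/40}\le1/20$. So the single diffusion with parameters $(\eta_1,v_1)$ is within $1/10$ of $\mu$ at time $K$, from every start and for all these potentials.

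Give both chains these parameters and set $A\equiv1$. The two particles are then independent of the swap times, so the law of the first chain is a mixture of two accurate laws. Lemma 5 applies to this new scheme and again yields $K\ge e^{cH}$.

In both cases $K\ge e^{c\Gamma}$, after adjusting $c$. ∎
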